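# GeoBrake: Recovering Gradients of Smooth Convex Functions from Angles and One Known Minimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

The GeoAdaLer optimizer is motivated by the idea that the angle between the normal to an objective's graph and the horizontal hyperplane carries information comparable to the Hessian. This angle is equivalent to the gradient norm. Its values at all points are known to determine, up to a constant, a convex function that attains its minimum. We prove a polynomial-time version of this fact.

Let $f$ be convex on $\mathbb R^n$ with $L$-Lipschitz gradient, and suppose that a minimizer within distance $R$ of $x$ is known. Our randomized algorithm, GeoBrake, sees only angles at points of its choice. It computes $\nabla f(x)$ to expected error $\epsilon\le LR$ from $O(n(LR/\epsilon)^{12})$ queries. For strongly convex $f$ no minimizer is needed, and the cost is polynomial in the condition number $\kappa$.

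The linear dependence on $n$ is optimal, and for $n\ge2$ a polynomial dependence on $1/\epsilon$ is unavoidable. Randomness is also necessary: for every fixed $\kappa>1$, deterministic algorithms need $e^{\Omega(n)}$ queries to reach a small constant relative error.

## 1 Introduction

Norm-based adaptive methods summarize a gradient by one number and use it to scale the step [1, 2]. Eleh, Mwanza, Aguegboh and van Wyk [1] give this number a geometric meaning. If $\theta(y)$ is the angle between the normal to the graph of $f$ at $y$ and the horizontal hyperplane, their Geohess theorem states that

$$\cos\theta(y)=\frac{\|\nabla f(y)\|}{\sqrt{1+\|\nabla f(y)\|^2}}.\tag{1}$$

They suggest that $\theta$ locates the iterate on the landscape, and that it might supply the curvature information used by second-order methods. This raises a basic question: what can be computed efficiently from angles alone?

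Locally, the angle does not even determine the descent direction. Two smooth strongly convex functions can have the same angles on an open set and different gradients and Hessians there. Globally, the angle determines a convex function that attains its minimum, up to a constant [3, 4]. That theorem uses the angle at every point, and tabulating it takes time exponential in the dimension.

In this paper, we show that a number of angles linear in the dimension suffices for smooth convex functions, provided that one nearly stationary point is known. The idea is mechanical. Launch a particle from $x$ in the potential $-\frac12\cot^2\theta$. If it comes to rest at a point where $f$ is nearly flat, convexity forces its launch velocity to be nearly $-\nabla f(x)$. Such trajectories are the critical points of an action that depends only on angles. The action need not be convex or smooth, but every critical point of small enough action gives nearly the right answer. GeoBrake finds approximate critical points by stochastic descent with momentum.

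It follows that a Lipschitz Hessian can also be recovered from polynomially many angles, again given a minimizer. For strongly convex functions, a nearly stationary point can itself be found from angles.

Additionally, we prove lower bounds. Deterministic algorithms can halve the gradient norm with polynomially many angle queries exactly when $\kappa=1+O(\sqrt{\log n/n})$. A randomized algorithm needs only $O(n)$ queries for every fixed $\kappa$. Without strong convexity, the gradient norm at the supplied point is the threshold for the accuracy that polynomially many queries can guarantee.

## 2 Related Work

The closest work concerns determination by slopes. Boulmezaoud, Cieutat and Daniilidis [3] proved that two $C^2$ convex functions that are bounded below and have equal gradient norms differ by a constant. They related the gradient flow to the Newtonian system $\ddot p=\nabla(\frac12\|\nabla f\|^2)(p)$, which we also use. Pérez-Aros, Salas and Vilches [4] removed differentiability. Daniilidis and Drusvyatskiy [5] proved stability under uniform perturbations of the slope.

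These results compare slopes on a continuum of points. Grid methods for the associated eikonal equation [6] have cost exponential in $n$. To our knowledge, no subexponential query bound was known, even for strongly convex functions with a known minimizer.

Several of our tools are established:

- **Action functionals.** Our action is De Giorgi's energy-dissipation functional [7]. Numerical minimization of similar actions is the basis of the minimum action method [8].
- **Two-point estimates.** We use Gaussian smoothing [9] with symmetric differences [10].
- **Nonsmooth nonconvex optimization.** Sampling a gradient at a random point of the current step, and averaging over epochs, comes from [11, 12]. Kornowski and Shamir [13] used this to obtain linear dimension dependence from function values.

What we add is a proof that approximate stationarity of the action identifies the unobserved gradient, with only polynomial loss and no continuity assumption on the Hessian.

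Descent on the squared gradient norm is analyzed under higher-order smoothness in [14]. A gap between deterministic and randomized methods is known for nonsmooth nonconvex objectives [15], whereas our hard objectives are smooth and nearly isotropic. Our supplied point plays the role of the interior point in optimization from a membership oracle [16]. For the complementary model, in which function values can only be compared, see [17].

## 3 Mathematical Formulation

### 3.1 The Angle Oracle

Let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions on $\mathbb R^n$ with $L$-Lipschitz gradient. The case $\mu=0$ means convex, and for $\mu>0$ we put $\kappa=L/\mu$. Algorithms know $\mu$ and $L$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

By (1), observing $\theta(y)$ is the same as observing the *slope*

$$s(y)=\|\nabla f(y)\|=\cot\theta(y).$$

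**Definition 1.** An *angle oracle of tolerance $\zeta$* answers a query $y$ with $\tilde s(y)$, where $\tilde s\ge0$ is a fixed Borel function satisfying $|\tilde s^2-s^2|\le\zeta$ everywhere. It is *exact* if $\zeta=0$.

An algorithm has no other access to $f$.

### 3.2 The Braking Principle

Write $\psi=\frac12s^2$.

**Theorem 1 (Braking principle).** *Let $f$ be convex and $C^2$. Suppose that $\ddot p=\nabla\psi(p)$ on $[0,T]$, with $p(0)=x$ and $\dot p(T)=0$. Then*

$$\Big\|\nabla f(x)-\int_0^T\nabla\psi(p(t))\,dt\Big\|\le\min_{0\le t\le T}s(p(t)).$$

*Proof.* Put $r=\dot p+\nabla f(p)$. Since $\nabla\psi=\nabla^2f\,\nabla f$, we have $\dot r=\nabla^2f(p)\,r$. By convexity $\|r\|$ is nondecreasing, so $\|r(0)\|\le s(p(T))$. The quantity $s(p)^2-\|\dot p\|^2$ is constant, so $s(p(t))$ is smallest at $t=T$. Finally, the integral equals $-\dot p(0)$. ∎

The paths in Theorem 1 are the critical points of the action $\int_0^T(\frac12\|\dot p\|^2+\psi(p))\,dt$ with $p(0)=x$ and a free endpoint. A critical point of action $\mathcal J$ gives error at most $\sqrt{2\mathcal J/T}$.

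A path that moves to a point $z$ in a fixed time and stays there has action $\frac12Ts(z)^2+O(1)$. Thus any critical point of no greater action gives error at most $s(z)+O(T^{-1/2})$. We do not need a global minimizer of the action.

### 3.3 Stochastic Optimization over Paths

For $f\in\mathcal F_{0,L}$, the function $\psi$ need only be locally Lipschitz. We therefore use the two-query estimate

$$d(y)=\frac n{4\sigma^2}\big(\tilde s(y+W)^2-\tilde s(y-W)^2\big)W,\qquad W\sim\mathcal N(0,\sigma^2I/n).\tag{2}$$

Its mean is $\nabla V(y)$, where $V(y)=\frac12\mathbb E\,\tilde s(y+W)^2$.

Suppose that we know $z$ with $\|x-z\|\le R$ and $s(z)\le a\le LR$. Replacing $f$ by $f(x+R\,\cdot)/(LR^2)$, we may assume $x=0$ and $L=R=1$. For $1/\epsilon$ a positive integer, set

$$\begin{gathered}T=\epsilon^{-2},\qquad h=\sigma=\epsilon^3,\qquad B=1+\lceil a/\epsilon\rceil,\\ M=B^3\epsilon^{-6},\qquad K=nB^4\epsilon^{-6},\qquad\gamma=\frac{\epsilon^2}{BK^2}.\end{gathered}\tag{3}$$

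Let $\mathcal H$ be the finite-dimensional space of continuous paths $p:[0,T]\to\mathbb R^n$ that start at $0$ and are affine between consecutive multiples of $h$. Define

$$\langle p,q\rangle_{\mathcal H}=\int_0^T\big(\langle\dot p,\dot q\rangle+\langle p,q\rangle\big)dt,\qquad J(p)=\int_0^T\big(\tfrac12\|\dot p\|^2+V(p)\big)dt.$$

Given a path $q$, a time $\tau$ and a vector $d$, let $\Gamma(q,\tau,d)\in\mathcal H$ be determined by

$$\langle\Gamma,\phi\rangle_{\mathcal H}=\int_0^T\langle\dot q,\dot\phi\rangle\,dt+T\langle d,\phi(\tau)\rangle\qquad\text{for all }\phi\in\mathcal H.\tag{4}$$

Computing $\Gamma$ takes one tridiagonal solve per coordinate.

**Algorithm 1 (GeoBrake)**

**Require:** the point $z$ and the parameters (3).

1. Set $p(t)\leftarrow\min(t,1)z$, $m\leftarrow0\in\mathcal H$ and $\hat g\leftarrow0\in\mathbb R^n$.
2. For each of $M$ epochs, perform the following step $K$ times and then reset $m\leftarrow0$.
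   - Draw $u\in[0,1]$ and $\tau\in[0,T]$ uniformly and independently.
   - Set $q\leftarrow p+um$, and draw $d\leftarrow d(q(\tau))$ by (2) with a fresh $W$.
   - Set $p\leftarrow p+m$, and then $m\leftarrow m-\gamma\,\Gamma(q,\tau,d)$.
   - Set $\hat g\leftarrow\hat g+Td/(MK)$.
3. Return $\hat g$.

## 4 Relationship to GeoAdaLer

GeoAdaLer and AdaGrad-Norm receive the gradient and use its norm to choose a step length. GeoBrake receives only norms and recovers the direction. It chooses its own query points, so our results do not say that GeoAdaLer behaves like a second-order method. They identify conditions under which the information that [1] attributes to $\theta$ can be extracted efficiently. The only result we use from [1] is identity (1).

## 5 Convergence Analysis

### 5.1 Convex Setting

Our main result is proved in Appendices A and B.

**Theorem 2 (Gradient recovery).** *Let $f\in\mathcal F_{0,L}$. Suppose that we are given points $x,z$ and numbers $R,a,\epsilon$ with*

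$$\|x-z\|\le R,\qquad s(z)\le a\le LR,\qquad0<\epsilon\le LR.$$

*Let the oracle have tolerance at most $c\epsilon^6/(nL^4R^4)$. Then GeoBrake, with its accuracy parameter reduced by an absolute factor, returns $\hat g$ satisfying*

$$\mathbb E\|\hat g-\nabla f(x)\|\le a+\epsilon.$$

*It makes at most*

$$Cn\Big(\frac{LR}\epsilon\Big)^{12}\Big(1+\frac a\epsilon\Big)^7$$

*queries, and its number of arithmetic operations is polynomial in $n$ and $LR/\epsilon$.*

When $z$ is a minimizer we take $a=0$, and any accuracy is attainable. This extends to curvature.

**Corollary 1 (Hessian recovery).** *Let $f\in\mathcal F_{0,L}$ have an $L_2$-Lipschitz Hessian, with $L_2>0$ known, and a known minimizer within distance $R$ of $x$. For $0<\delta\le L$, we can estimate $\nabla^2f(x)$ with expected operator-norm error at most $\delta$. The number of exact angle queries is polynomial in $n$, $L/\delta$ and $L_2R/\delta$.*

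*Proof.* Put $t=\min\{R,\delta/(nL_2)\}$. Use Theorem 2 with radius $2R$ to estimate the gradient at $x$ and at each $x+te_i$ to expected error $t\delta/(4n)$. The $i$th difference quotient estimates the $i$th column of the Hessian with expected error at most $L_2t/2+\delta/(2n)\le\delta/n$. Sum over the columns. ∎

### 5.2 Strongly Convex Setting

Under strong convexity, descent along (2) finds the point $z$. The analysis, given in Appendix C, uses a smoothing of the unobserved function $f$ as its Lyapunov function.

**Theorem 3 (Minimization from angles).** *Let $f\in\mathcal F_{\mu,L}$ with $\mu>0$. Suppose that we are given $x$, a positive bound $s_0\ge s(x)$, and $\epsilon\in(0,1]$. Let the oracle have tolerance at most $\epsilon^2s_0^2/(144n\kappa^3)$. Then a randomized algorithm finds $z$ with $\mathbb E\,s(z)\le\epsilon s_0$ using at most $Cn\kappa^2\log(2\kappa/\epsilon)$ queries.*

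**Corollary 2.** *Let $f\in\mathcal F_{\mu,L}$ with $\mu>0$, and let $\epsilon\in(0,1]$. For any $x$, we can estimate $\nabla f(x)$ with expected error at most $\epsilon\|\nabla f(x)\|$ from $Cn(\kappa/\epsilon)^{12}$ exact angle queries. No auxiliary point is required.*

*Proof.* Query $s_0=s(x)$, which we may assume positive. Apply Theorem 3 with accuracy $\epsilon^2$, and query $s(z)$. If $s(z)>\epsilon s_0$, return $0$. This happens with probability at most $\epsilon$.

Otherwise $\|x-z\|\le2s_0/\mu$ by strong convexity. Apply Theorem 2 with $R=2s_0/\mu$, and with both $a$ and the accuracy equal to $\epsilon s_0$. The total expected error is at most $3\epsilon s_0$. Replace $\epsilon$ by $\epsilon/3$. ∎

### 5.3 Stochastic Setting

In stochastic optimization we observe the angle of a noisy gradient. Recovery remains possible if the law of the noise does not depend on the query point.

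**Corollary 3.** *In Theorem 2, suppose instead that a query at $y$ returns $\|\nabla f(y)+\xi\|$. Assume that $\xi$ is drawn independently for each query from a fixed law with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^4\le\nu^4$, where $\nu$ is known. Then the same error bound is attainable with a number of queries polynomial in $n$, $LR/\epsilon$ and $\nu/\epsilon$.*

The proof is at the end of Appendix B.

## 6 Lower Bounds

In this section the oracle is exact and computation is unrestricted. The proofs are in Appendix D.

### 6.1 Deterministic Algorithms

**Theorem 4.** *Let $0<\mu<L$ and $\Lambda=(\kappa-1)/(\kappa+1)$. Consider a deterministic algorithm making at most $N$ angle queries, where*

$$N+2<\exp\big((n-1)\Lambda^2/64\big).$$

*(a) If it starts at $x$ and outputs a point $y$, there is $f\in\mathcal F_{\mu,L}$ for which $s(y)\ge s(x)>0$.*

*(b) If it is given the minimizer $z$ and estimates the gradient at $x\ne z$, there is $f\in\mathcal F_{\mu,L}$ for which its error is at least $\frac\Lambda4\|\nabla f(x)\|$.*

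*Conversely, if $\kappa\le3$, a deterministic algorithm halves the slope using at most $Cn^2\exp(7\Lambda^2n)$ queries.*

Thus deterministic algorithms can halve the slope with polynomially many queries exactly when $\kappa-1=O(\sqrt{\log n/n})$. For fixed $\kappa>1$, Theorem 3 and Corollary 2 give an exponential separation between randomized and deterministic algorithms, both for minimization and for recovery.

### 6.2 Randomized Algorithms

**Theorem 5.** *Let $n\ge2$. For the recovery problem of Theorem 2, every randomized algorithm making at most $N$ queries has worst-case expected error at least:*

*(a) $a\big(1-2(N+1)(a/(LR))^n\big)$, even if a minimizer is promised to lie within distance $R$ of $x$;*

*(b) $LR/10$ if $N\le(n-1)/2$, even if $z$ is the minimizer;*

*(c) $cLR/(N+1)^2$, even if $z$ is the minimizer.*

*In (b) and (c), the hard functions are $C^\infty$ and have condition number at most $3$.*

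By (a), when $0<a\le LR/2$, improving the term $a$ in Theorem 2 by any constant factor costs exponentially many queries. Part (b) shows that the factor $n$ is optimal. Part (c) rules out a logarithmic dependence on the accuracy.

## 7 Conclusion

For a smooth convex function with a known minimizer, an angle oracle can simulate a gradient oracle in randomized polynomial time. Under strong convexity the minimizer is not needed. Deterministic simulation has exponential cost.

The exponent $12$ is too large for practical use, and we have not tried to optimize it. For $n\ge2$, the best exponent of $LR/\epsilon$ lies between $1/2$ and $12$. We also leave open whether randomized minimization from exact angles is possible with a number of queries polynomial in $n$, $\log\kappa$ and $\log(1/\epsilon)$.

## Appendix A: Important Lemmas and Definitions

Throughout this appendix, $f\in\mathcal F_{\mu,1}$ with $\mu\ge0$, and the oracle has tolerance at most $\sigma^2/n$. With $W$ as in (2), define

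$$F(y)=\mathbb Ef(y+W),\qquad G=\nabla F,\qquad H=\nabla^2F,\qquad Q=\langle G,HG\rangle.$$

Both $F$ and $V$ are $C^\infty$. The Hessian of $f$ exists almost everywhere, and $H(y)=\mathbb E\nabla^2f(y+W)$. Hence $\mu I\preceq H\preceq I$.

**Lemma 1 (Smoothing).** *At every point:*

1. $\|G-\nabla f\|\le\sigma$ *and* $\big|2V-\|G\|^2\big|\le2\sigma^2$;
2. $\mathbb E\,d=\nabla V$ *and* $\|\nabla V-HG\|\le2\sigma$;
3. $\mathbb E\|d\|^2\le12n(Q+4\sigma^2)$.

*Proof.* We have $\mathbb E\|\nabla f(y+W)-\nabla f(y)\|^2\le\mathbb E\|W\|^2=\sigma^2$. Therefore $\|G-\nabla f\|\le\sigma$, and

$$\mathbb E\,s(y+W)^2-\|G(y)\|^2=\mathbb E\|\nabla f(y+W)-G(y)\|^2\in[0,\sigma^2].\tag{5}$$

Together with the tolerance bound, this proves item 1.

Differentiating the Gaussian density and using the symmetry of $W$ gives $\mathbb E\,d=\nabla V$. Let $d_0$ be (2) with $s$ in place of $\tilde s$. Then $\|d-d_0\|\le\|W\|/2$ and $\mathbb E\,d_0=\mathbb E\nabla\psi(y+W)$. By (5),

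$$\nabla\psi(y+W)=\nabla^2f(y+W)\,G(y)+\varrho,\qquad\mathbb E\|\varrho\|^2\le\sigma^2.$$

Taking expectations proves item 2. Since $(\nabla^2f)^2\preceq\nabla^2f$, this decomposition also gives

$$\mathbb E\|\nabla\psi(y+W)\|^2\le(\sqrt Q+\sigma)^2.$$

For item 3, put $Z=\sqrt nW/\sigma$. Then $d_0=\varphi(Z)Z$, where

$$\varphi(Z)=\frac{\sqrt n}{2\sigma}\big(\psi(y+W)-\psi(y-W)\big),\qquad\nabla\varphi(Z)=\tfrac12\big(\nabla\psi(y+W)+\nabla\psi(y-W)\big).$$

Since $\varphi$ is odd, the Gaussian Poincaré inequality gives $\mathbb E\varphi^2\le\mathbb E\|\nabla\varphi\|^2$. Gaussian integration by parts gives

$$\mathbb E\varphi^2\|Z\|^2=n\mathbb E\varphi^2+2\mathbb E\varphi\langle\nabla\varphi,Z\rangle\le n\mathbb E\varphi^2+\tfrac12\mathbb E\varphi^2\|Z\|^2+2\mathbb E\|\nabla\varphi\|^2.$$

Thus $\mathbb E\|d_0\|^2\le(2n+4)(\sqrt Q+\sigma)^2$. By Minkowski's inequality, $\mathbb E\|d\|^2\le6n(\sqrt Q+2\sigma)^2$, which implies item 3. ∎

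The next lemma is a stable form of Theorem 1. Its errors accumulate additively, with no factor exponential in $T$.

**Lemma 2 (Stable braking).** *Let $A(t)$ be bounded, measurable, symmetric and positive semidefinite. Let $g,P:[0,T]\to\mathbb R^n$ be absolutely continuous, with*

$$\dot g=-AP+\delta_1,\qquad\dot P=-Ag+\delta_2,\qquad P(T)=0.$$

*Put $\Delta=\int_0^T(\|\delta_1\|+\|\delta_2\|)\,dt$ and $\lambda=\min_t(\|g\|^2+\|P\|^2)^{1/2}$. Then*

$$\|g(0)-P(0)\|\le\lambda+3\Delta.$$

*Proof.* Let $r=g-P$ and $w=g+P$. Then

$$\dot r=Ar+\delta_1-\delta_2,\qquad\dot w=-Aw+\delta_1+\delta_2,\qquad r(T)=w(T).$$

Since $A\succeq0$, for $t\le t'$ we have

$$\|r(t)\|\le\|r(t')\|+\Delta,\qquad\|w(t')\|\le\|w(t)\|+\Delta.$$

Let $t_0$ attain $\lambda$. On $[t_0,T]$ it follows that $\|w\|\le\sqrt2\lambda+\Delta$, and then that $\|r\|\le\sqrt2\lambda+2\Delta$. By the symmetry of $A$,

$$\tfrac d{dt}\langle r,w\rangle=\langle\delta_1-\delta_2,w\rangle+\langle r,\delta_1+\delta_2\rangle.$$

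Also $\langle r,w\rangle(t_0)\le\lambda^2$. Integrating over $[t_0,T]$ yields

$$\|r(T)\|^2\le\lambda^2+\Delta(2\sqrt2\lambda+3\Delta)\le(\lambda+2\Delta)^2.$$

Finally, $\|r(0)\|\le\|r(T)\|+\Delta$. ∎

For the rest of this appendix, use the parameters (3). Let $\|\cdot\|_2$ be the norm of $L^2([0,T];\mathbb R^n)$, and let $\nabla J$ be the gradient of $J$ in $\mathcal H$. Define

$$S(p)=\big(\|\dot p\|_2^2+\|G(p)\|_2^2\big)^{1/2}.$$

The function $S$ is $1$-Lipschitz on $\mathcal H$. Since $\sigma^2T\le1$, Lemma 1 and the Cauchy–Schwarz inequality give

$$|S(p)^2-2J(p)|\le2,\qquad\|\nabla J(p)\|_{\mathcal H}\le S(p)+2.\tag{6}$$

**Lemma 3 (Certificate).** *Let $q_1,\dots,q_K\in\mathcal H$, and write a bar for the average over $j=1,\dots,K$. Put*

$$e=\overline{\nabla J(q_j)},\qquad D=\max_j\|q_j-q_1\|_{\mathcal H},\qquad\rho=D+\|e\|_{\mathcal H}+hS(q_1)+\sigma\sqrt T.$$

*Then*

$$\Big\|G(0)-\int_0^T\overline{\nabla V(q_j)}\,dt\Big\|\le\frac{S(q_1)}{\sqrt T}+C\sqrt T\rho.$$

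*Proof.* Define the following functions of time:

$$g=\overline{G(q_j)},\quad A=\overline{H(q_j)},\quad b=\overline{\nabla V(q_j)},\quad v=\overline{\dot q_j},\quad P(t)=\int_t^T(b-e).$$

By the definition of $e$, every $\phi\in\mathcal H$ satisfies

$$0=\int_0^T\big(\langle v-\dot e,\dot\phi\rangle+\langle b-e,\phi\rangle\big)dt=\int_0^T\langle v-\dot e+P,\dot\phi\rangle\,dt.$$

The integration by parts uses $\phi(0)=0$ and $P(T)=0$. The derivatives $\dot\phi$ range over all step functions on the mesh. Hence $v-\dot e=-\Pi P$, where $\Pi$ averages over each mesh interval.

We have $\|P-\Pi P\|_2\le h\|\dot P\|_2=h\|b-e\|_2$. Lemma 1 gives $\|b\|_2\le S(q_1)+D+2\sigma\sqrt T$. Therefore $\|v+P\|_2\le C\rho$, and for every $j$,

$$\|\dot q_j+P\|_2\le C\rho,\qquad\|G(q_j)-g\|_2\le2D.\tag{7}$$

By the chain rule, $\dot g=\overline{H(q_j)\dot q_j}$. Thus the equations of Lemma 2 hold with

$$\delta_1=\overline{H(q_j)(\dot q_j+P)},\qquad\delta_2=e-\overline{H(q_j)(G(q_j)-g)}-\overline{(\nabla V-HG)(q_j)}.$$

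By (7) and Lemma 1, $\|\delta_1\|_2+\|\delta_2\|_2\le C\rho$. Hence $\Delta\le C\sqrt T\rho$. Using (7) with $j=1$, we also obtain

$$\lambda\sqrt T\le\big(\|g\|_2^2+\|P\|_2^2\big)^{1/2}\le S(q_1)+C\rho.$$

Finally, $g(0)=G(0)$ and $\|P(0)-\int_0^Tb\|\le\sqrt T\|e\|_{\mathcal H}$. Lemma 2 and $T\ge1$ complete the proof. ∎

## Appendix B: Proof of Theorem 2

Normalize as in Section 3.3, use the parameters (3), and assume that the tolerance is at most $\sigma^2/n$. We first prove that the expected error is at most $a+C\epsilon$. The parameters satisfy

$$Ta^2\le B^2,\quad B\le2/\epsilon,\quad\gamma nTMK=B^{-2},\quad\gamma K^2M=B^2\epsilon^{-4},\quad nTB^2/K\le\epsilon^4.\tag{8}$$

**Step 1: the stochastic gradient.** Condition on the past and on the path $q$ used in a step. By (4) and Lemma 1,

$$\mathbb E\,\Gamma=\nabla J(q),\qquad\mathbb E\,Td=\int_0^T\nabla V(q)\,dt.$$

For $\phi\in\mathcal H$ we have $\|\phi(\tau)\|^2=2\int_0^\tau\langle\phi,\dot\phi\rangle\le\|\phi\|_{\mathcal H}^2$. Hence $\|\Gamma\|_{\mathcal H}\le S(q)+T\|d\|$. Lemma 1 and $Q\le\|G\|^2$ now give the conditional bound

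$$\mathbb E\big[\|\Gamma\|_{\mathcal H}^2+T^2\|d\|^2\big]\le CnT\big(S(q)^2+1\big).\tag{9}$$

**Step 2: the energy stays small.** Define

$$\mathcal E=J(p)+\frac{\|m\|_{\mathcal H}^2}{2\gamma}\ge0.$$

On the segment $[0,z]$ we have $\|G\|\le3$, and $\|G(z)\|\le a+\sigma$. The initial path therefore has $S(p)^2\le10+T(a+\sigma)^2$. By (6), the initial energy is at most $\frac12Ta^2+8$.

One step changes the energy by

$$J(p+m)-J(p)-\langle\Gamma,m\rangle_{\mathcal H}+\frac\gamma2\|\Gamma\|_{\mathcal H}^2.$$

Condition on the past before $u$ is drawn. Since $u$ is uniform,

$$\mathbb E\langle\Gamma,m\rangle_{\mathcal H}=\int_0^1\langle\nabla J(p+um),m\rangle_{\mathcal H}\,du=J(p+m)-J(p).$$

Also, by (6) and $\gamma\le1$,

$$S(q)^2\le2S(p)^2+2\|m\|_{\mathcal H}^2\le4(\mathcal E+1).$$

By (9), the conditional expected increase of $\mathcal E$ is therefore at most $C\gamma nT(\mathcal E+1)$. Resets do not increase $\mathcal E$. Using (8), at every step we obtain

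$$\mathbb E\,\mathcal E+1\le e^{C/B^2}\big(\tfrac12Ta^2+9\big)\le\tfrac12Ta^2+C,\qquad\mathbb E\,S(q)^2\le CB^2.\tag{10}$$

In particular, the expected increases over all $MK$ steps sum to at most $C$.

**Step 3: a typical epoch is nearly stationary.** Choose an epoch uniformly at random, independently of the run. Write $q_j,d_j,\Gamma_j$ for its variables, and $m_j$ for the momentum at the start of its $j$th step. Expectations now include the choice of epoch.

At the end of the epoch, $m=-\gamma K\overline{\Gamma_j}$. The reset thus removes energy $\frac12\gamma K^2\|\overline{\Gamma_j}\|_{\mathcal H}^2$. By Step 2 and $\mathcal E\ge0$, all resets together remove expected energy at most $CB^2$. Hence, by (8),

$$\mathbb E\|\overline{\Gamma_j}\|_{\mathcal H}^2\le\frac{CB^2}{\gamma K^2M}=C\epsilon^4.$$

Within each epoch, the sequences $\Gamma_j-\nabla J(q_j)$ and $Td_j-\int_0^T\nabla V(q_j)\,dt$ are martingale differences. With $e$ as in Lemma 3, (8)–(10) give

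$$\mathbb E\|\overline{\Gamma_j}-e\|_{\mathcal H}^2+\mathbb E\Big\|T\overline{d_j}-\int_0^T\overline{\nabla V(q_j)}\,dt\Big\|^2\le\frac{CnTB^2}K\le C\epsilon^4.\tag{11}$$

It follows that $\mathbb E\|e\|_{\mathcal H}\le C\epsilon^2$.

**Step 4: paths in an epoch are close.** We have $m_j=-\gamma\sum_{l<j}\Gamma_l$. Split each $\Gamma_l$ into $\nabla J(q_l)$ and a martingale difference. By (6), (9), (10) and $K\ge nT$,

$$\mathbb E\|m_j\|_{\mathcal H}\le C\gamma\big(KB+\sqrt{KnT}\,B\big)\le C\gamma KB.$$

Since $D\le\sum_j\|m_j\|_{\mathcal H}$, we obtain $\mathbb ED\le C\gamma K^2B=C\epsilon^2$.

**Step 5: conclusion.** An epoch starts with $m=0$, so its starting energy is $J(q_1)$. By (6) and (10),

$$\mathbb E\,S(q_1)^2\le Ta^2+C.$$

Hence $\mathbb E\,S(q_1)/\sqrt T\le a+C\epsilon$ and $h\,\mathbb E\,S(q_1)\le C\epsilon^2$. Together with Steps 3 and 4, this gives $\mathbb E\rho\le C\epsilon^2$.

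Lemma 3, (11) and $\|G(0)-\nabla f(0)\|\le\sigma$ now imply

$$\mathbb E\|T\overline{d_j}-\nabla f(0)\|\le a+C_0\epsilon$$

for an absolute constant $C_0\ge1$. The output $\hat g$ is the average of $T\overline{d_j}$ over the epochs. By convexity of the norm, it satisfies the same bound.

The algorithm makes $2MK=2nB^7\epsilon^{-12}$ queries, and each step takes $O(nT/h)$ arithmetic operations. Replace $\epsilon$ by $1/\lceil C_0/\epsilon\rceil$ and undo the normalization. This gives the stated error, cost and tolerance. ∎

**Proof of Corollary 3.** Work in the same normalization, and define $V$ using the exact slope. In (2), replace each squared slope by the mean of $k=\lceil n(1+\nu/\sigma)^4\rceil$ squared answers. This mean has expectation $s^2+\mathbb E\|\xi\|^2$ and variance at most $(8\nu^2s^2+2\nu^4)/k$.

The constant $\mathbb E\|\xi\|^2$ cancels in (2), so $\mathbb E\,d=\nabla V$ still holds. Since $s(y\pm W)\le\|G(y)\|+\sigma+\|W\|$, the second moment of $d$ increases by at most

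$$\frac{Cn^2}{k\sigma^2}\big(\nu^2(\|G\|^2+\sigma^2)+\nu^4\big)\le Cn(\|G\|^2+\sigma^2).$$

Thus (9) still holds, and the rest of the proof is unchanged. ∎

## Appendix C: Proof of Theorem 3

Rescale so that $L=s_0=1$ and $\mu=1/\kappa$. Set $\sigma=\epsilon/(12\kappa^{3/2})$ and $\eta=1/(12n)$. The tolerance is then at most $\sigma^2/n$. Starting from $y_0=x$, iterate

$$y_{t+1}=y_t-\eta\,d(y_t).$$

The function $F$ belongs to $\mathcal F_{\mu,1}$. Evaluate $G$ and $Q$ at $y_t$. Lemma 1 gives

$$\begin{aligned}\mathbb E[F(y_{t+1})\mid y_t]-F(y_t)&\le-\eta Q+2\eta\sigma\|G\|+6n\eta^2(Q+4\sigma^2)\\&\le-\frac{\eta\mu}4\|G\|^2+\frac{6\eta\sigma^2}\mu.\end{aligned}$$

The second line uses $Q\ge\mu\|G\|^2$ and $2\sigma\|G\|\le\frac\mu4\|G\|^2+4\sigma^2/\mu$.

We have $2\mu(F-\min F)\le\|G\|^2\le2(F-\min F)$, and $\|G(x)\|\le2$. Solving the resulting recursion gives

$$\mathbb E\|G(y_t)\|^2\le4\kappa\exp\Big(-\frac t{24n\kappa^2}\Big)+24\kappa^3\sigma^2.$$

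For $t=\lceil24n\kappa^2\log(48\kappa/\epsilon^2)\rceil$, the right side is at most $\epsilon^2/4$. Therefore $\mathbb E\,s(y_t)\le\epsilon/2+\sigma\le\epsilon$. ∎

## Appendix D: Lower Bound Proofs

### D.1 An Interpolation Lemma

We use Wells' interpolation theorem [18]; see also [19]. On a finite set $Y\subset\mathbb R^n$, values $w_y$ and gradients $p_y$ are attained by a function on $\mathbb R^n$ with $\Lambda$-Lipschitz gradient if and only if, for all $y,y'\in Y$,

$$\big|w_y-w_{y'}-\tfrac12\langle p_y+p_{y'},y-y'\rangle\big|+\frac{\|p_y-p_{y'}\|^2}{4\Lambda}\le\frac\Lambda4\|y-y'\|^2.\tag{12}$$

**Lemma 4.** *Let $0<\Lambda<1$, and let $\phi\in C^2(\mathbb R)$ satisfy $|\phi''|\le2$. Let $Y$ be finite, and let $v$ be a unit vector with*

$$|\langle v,y-y'\rangle|\le\tfrac\Lambda2\|y-y'\|\qquad\text{for all }y,y'\in Y.\tag{13}$$

*Then some $f\in\mathcal F_{1-\Lambda,1+\Lambda}$ satisfies $\nabla f(y)=y+\phi'(\langle v,y\rangle)v$ on $Y$.*

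*Proof.* Take $w_y=\phi(\langle v,y\rangle)$ and $p_y=\phi'(\langle v,y\rangle)v$. For a pair of points, put $t=\langle v,y-y'\rangle$ and $b=\|p_y-p_{y'}\|\le2|t|$.

The necessity of (12), applied to $\phi$ with constant $2$, bounds the first term of (12) by $t^2/2-b^2/8$. The left side of (12) is therefore at most

$$\frac{t^2}2+b^2\Big(\frac1{4\Lambda}-\frac18\Big)\le\frac{t^2}\Lambda\le\frac\Lambda4\|y-y'\|^2.$$

Let $w$ be the resulting interpolant, and put $f(y)=\frac12\|y\|^2+w(y)$. ∎

### D.2 Proof of Theorem 4

Rescale so that $\mu=1-\Lambda$ and $L=1+\Lambda$. We first show that every set $Y$ of at most $N+2$ points admits a unit vector $v$ satisfying (13) and $\langle v,e_1\rangle=\Lambda/4$.

Let $\omega$ be uniform on the unit sphere of $e_1^\perp$. The spherical cap bound [20] states that $\mathbb P(|\langle\omega,b\rangle|>t\|b\|)\le2e^{-(n-1)t^2/2}$ for every vector $b$. Take $t=\Lambda/4$ and a union bound over all pairs in $Y$. The failure probability is at most $(N+2)^2e^{-(n-1)\Lambda^2/32}<1$. For a successful $\omega$, the vector

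$$v=\tfrac\Lambda4e_1+\sqrt{1-\Lambda^2/16}\;\omega$$

has the required properties.

**Part (a).** Translate so that $x=0$. Answer every query $y$ with $\sqrt{1+\|y\|^2}$. Let $Y$ consist of $0$, the queries and the output.

Apply Lemma 4 with $\phi'(t)=\sqrt{1+t^2}-t$, for which $|\phi''|\le2$. For $y\in Y$ and $t=\langle v,y\rangle$,

$$\|\nabla f(y)\|^2=\|y\|^2-t^2+(t+\phi'(t))^2=\|y\|^2+1.$$

Thus all answers are correct for $f$. The output has slope at least $1=s(0)$.

**Part (b).** By translation, rotation and scaling, assume $z=0$ and $x=e_1$. Answer every query $y$ with $\|y\|$. These answers are correct for $f_0(y)=\frac12\|y\|^2$.

Let $Y$ consist of $0$, $e_1$ and the queries. Apply Lemma 4 with $\phi(t)=-t^2$. On $Y$, the gradient $\nabla f(y)=y-2\langle v,y\rangle v$ is a reflection of $y$. Hence $f$ is minimized at $0$ and produces the same answers.

The gradients of $f$ and $f_0$ at $e_1$ are unit vectors at distance $\Lambda/2$. The common estimate has error at least $\Lambda/4$ for one of them.

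**The converse.** Here $\Lambda\le1/2$, so $k=\lceil4\Lambda^2n\rceil\le n$. Split the coordinates into $\lceil n/k\rceil$ blocks of size at most $k$. In the unit sphere of each block, choose a $\frac12$-net of at most $5^k$ points.

Every unit vector $u$ has norm at least $\sqrt{k/(2n)}$ on some block. Hence some net point $v$ satisfies

$$\langle u,v\rangle\ge\tfrac78\sqrt{k/(2n)}\ge\Lambda+t,\qquad t=\frac1{10\sqrt n}.$$

If $s(y)>0$, apply this to $u=\nabla f(y)/s(y)$. The map $y\mapsto\nabla f(y)-y$ is $\Lambda$-Lipschitz, so

$$s\big(y-t\,s(y)v\big)\le s(y)\big(\|u-tv\|+\Lambda t\big)\le s(y)\big(1-t^2/2\big).$$

Try all net directions and keep the best point. Each round takes at most $n5^k\le5n\exp(7\Lambda^2n)$ queries, and $O(n)$ rounds halve the slope. ∎

### D.3 Proof of Theorem 5

**Part (a).** Assume $a>0$, and take $x=z=0$. Draw $b$ uniformly from the ball of radius $R$. Let $f_b\in\mathcal F_{0,L}$ be the Huber function whose gradient is the projection of $L(y-b)$ onto the ball of radius $a$. Its slope is at most $a$, and equals $a$ whenever $\|y-b\|\ge a/L$.

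Fix the algorithm's random seed, and run it with every answer equal to $a$. Consider the event that both $b$ and $-b$ are at distance at least $a/L$ from $0$ and from all its queries. This event has probability at least $1-2(N+1)(a/(LR))^n$.

On this event the algorithm gives the same output for $f_b$ and $f_{-b}$, whose gradients at $0$ are $2a$ apart. The event and the law of $b$ are invariant under $b\mapsto-b$. Averaging proves the bound.

**Part (b).** By scaling, take $L=\sqrt{3/2}$, $R=1$, $z=0$ and $x=e_1$. Let $v$ be uniform on the unit sphere of $e_1^\perp$, and put

$$f(y)=\tfrac12\langle y,Ay\rangle,\qquad A=\big(I+\tfrac12(e_1v^\top+ve_1^\top)\big)^{1/2}.$$

The eigenvalues of $A$ lie in $[\sqrt{1/2},\sqrt{3/2}]$. We have $s(y)^2=\|y\|^2+y_1\langle v,y\rangle$ and

$$\nabla f(e_1)=\alpha e_1+\beta v,\qquad\alpha,\beta=\tfrac12\big(\sqrt{3/2}\pm\sqrt{1/2}\big).$$

Each query reveals at most one linear measurement of $v$. Giving the algorithm more information if necessary, assume that it makes $N$ measurements in orthonormal directions of $e_1^\perp$.

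By rotation invariance, the answers have the law of $N$ coordinates of $v$. Conditionally on them, the unmeasured component $v_\perp$ is symmetric about $0$. The expected error is therefore at least

$$\beta\,\mathbb E\|v_\perp\|\ge\beta\,\mathbb E\|v_\perp\|^2=\beta\Big(1-\frac N{n-1}\Big)\ge\frac\beta2>\frac L{10}.$$

**Part (c).** By scaling, take $L=3/2$, $R=1$, $z=0$ and $x=e_1$. Identify the first two coordinates with $w=y_1+iy_2\in\mathbb C$. For $0<\alpha\le1/8$ and $|w|\ge1/2$, the function $\frac12|w^2+i\alpha|$ has gradient

$$\bar w\,\frac{w^2+i\alpha}{|w^2+i\alpha|},\tag{14}$$

whose modulus is $|w|$. On the same region define

$$\Phi(w)=\tfrac12|w^2+i\alpha|-\tfrac12|w|^2=\tfrac12|w|^2\big(|1+i\alpha w^{-2}|-1\big).$$

The function $u\mapsto|1+u|-1$ is smooth on $|u|\le1/2$ and vanishes at $0$. Hence $\Phi$ and its first two derivatives are bounded by $C\alpha$ on $|w|\ge1/2$.

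Divide $1/2<|w|<1$ into $k=2(N+1)$ open annuli of equal width. Let $\chi_j$ be a smooth radial cutoff that rises from $0$ to $1$ within the $j$th annulus, with first two derivatives bounded by $Ck^2$. Put

$$f_0(y)=\tfrac12\|y\|^2,\qquad f_j(y)=\tfrac12\|y\|^2+\chi_j(w)\Phi(w),\qquad\alpha=c/k^2.$$

For $c$ small enough, each $f_j$ belongs to $\mathcal F_{1/2,3/2}$ and is minimized at $0$. By (14), its slope equals $\|y\|$ unless $w$ lies in the $j$th annulus. Also,

$$\|\nabla f_j(e_1)-\nabla f_0(e_1)\|=\Big|\frac{1+i\alpha}{\sqrt{1+\alpha^2}}-1\Big|\ge\frac\alpha2.$$

On input $f_0$, some annulus $j$ is queried with probability at most $1/2$. Whenever it is missed, the same random seed gives the same output on $f_j$. The two expected errors therefore sum to at least $\alpha/4$, which proves the bound. ∎

The functions $f_0$ and $f_1$ also give the local example mentioned in the introduction. Their angles agree near $e_1$, but their gradients at $e_1$ differ. Both satisfy $\nabla^2f\,\nabla f=e_1$ at that point, and their Hessians are invertible, so the Hessians differ as well.
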